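# Optimal Control of Parameterized Maxwell's System: Critical Contrast, Sharp Fill-Distance Rates, and Failure of Reduced Basis Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the reduced basis method of Antil and Quyen for optimal control of a parameterized stationary Maxwell system, with the state observed on the whole domain. The control takes values in a box with nonempty interior and obeys Gauss's law for the dielectric at the given parameter. We show that convergence in terms of the fill distance $\kappa$ of the snapshot sample is decided by comparing the dielectric contrast $K>1$ with an explicit number $R\in(1,\infty]$ determined by the box. If $K<R$ and only the dielectric varies, with Hölder exponent $\gamma\in(0,1]$, the worst-case control error on sufficiently fine meshes has the exact order $\min\{1,(\kappa^\gamma/(1-K/R))^{1/2}\}$. If $K\ge R$, it does not tend to zero with $\kappa$. If $K>R$, we construct, for the undiscretized system and for each sufficiently fine mesh, a feasible problem with separable Lipschitz parameter dependence for which the method fails to converge along dense samples. The examples use layered dielectrics, with infinitely many layers in the last case.

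## 1. Introduction

Electromagnetic control problems are seldom solved only once. The material coefficients are uncertain or adjustable, and the optimal current has to be recomputed for many of their values. Reduced basis methods lower the cost by projecting the equations onto a few precomputed solutions, called snapshots. We ask whether dense sampling of the parameter set guarantees accuracy, and at what rate.

Antil and Quyen [2] proposed such a method for the stationary Maxwell system with controls subject to box constraints and to Gauss's law $\nabla\cdot(\epsilon(\mu)u)=0$. Their convergence result [2, Theorem 5.5] states that

$$
\sup_{\mu\in\mathcal P}\|u_h^*(\mu)-u_N^*(\mu)\|_{L^2(\Omega)}\le C\kappa_N^{\frac12\min(\gamma^\sigma,\gamma^\epsilon,2\gamma^{u_d},\gamma^{E_d})}. \tag{1.1}
$$

Here $\kappa_N$ is the fill distance of the sample, and the $\gamma$'s are the Hölder exponents of the data in $\mu$. The argument follows Ahmad Ali and Hinze [1, Theorem 5.7], who treat elliptic problems with a fixed admissible set. It inserts the optimal control for one parameter into the variational inequality for another. When Gauss's law is imposed for each parameter separately, this step is unavailable, because the admissible set moves. Remark 5.3 treats the other possible reading, in which the law is imposed for all parameters at once.

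For background on reduced bases in optimal control and on non-parameterized Maxwell control, see [9] and [14]. Square-root stability of projections onto moving convex sets is classical [3], as is the use of a strictly feasible point to compare such sets [10]. For constraints of gradient or curl type with a positive bound, a square-root estimate is given in [11, Theorem 2]. Convergence of related sets of measures with divergence is studied in [4]. We know of no earlier lower bound for (1.1), and of no earlier identification of a critical contrast.

Let $K$ be the ratio of the upper and lower bounds on $\epsilon$. Let $R$ be the smallest ratio of the larger to the smaller endpoint modulus among the sides of the box that exclude zero, with $R=\infty$ if there is no such side. In the setting of Section 2, our main results are the following.

- **Theorem 5.2.** If $K<R$, then (1.1) holds, and the exponents belonging to $\sigma$ and $E_d$ can be doubled. The dielectric contributes $(\kappa_N^{\gamma^\epsilon}/(1-K/R))^{1/2}$.
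- **Theorem 6.2.** On sufficiently fine meshes this contribution, capped at one, is attained in the worst case for every box and every sample. Neither the square root nor the blow-up as $K\uparrow R$ can be improved. For $K\ge R$ the worst-case error is bounded below independently of $\kappa_N$.
- **Theorem 7.3.** If $K>R$, then on each sufficiently fine mesh there is a single feasible problem for which the method does not converge although $\kappa_N\to0$. For this problem (1.1) fails with every constant and every positive exponent.

The last effect is infinite dimensional. In terms of the current $\epsilon u$, only the right-hand sides of the constraints move, and nonempty polyhedra depend on their right-hand sides in a Lipschitz way [7]. The effect survives discretization because the controls are not discretized.

Our constructions use three familiar devices: laminates with sawtooth potentials, the testing of flows against cuts [12], and a coefficient that vanishes on the sample, as in information-based complexity [13]. The key observation is that a slightly tilted laminate acts as a valve whose capacity is very sensitive to the dielectric.

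Section 2 states the problem, and Section 3 collects preliminaries. Section 4 describes the reduced basis method. Sections 5, 6 and 7 prove the three theorems.

## 2. Problem Formulation

Let $\Omega\subset\mathbb R^3$ be a bounded, simply connected Lipschitz polyhedron with connected boundary, and let $\mathcal P\subset\mathbb R^p$ be compact. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. Inequalities between vectors are componentwise, and $e_1,e_2,e_3$ are the unit vectors.

For $\mu\in\mathcal P$ the electric field solves

$$
\nabla\times(\sigma^{-1}(\mu)\nabla\times E)=\epsilon(\mu)u,\qquad \nabla\cdot(\epsilon(\mu)E)=\rho(\mu)\quad\text{in }\Omega,
$$

with vanishing tangential trace. Given $\alpha>0$, we minimize

$$
\frac12\|\sqrt{\epsilon(\mu)}(E-E_d(\mu))\|^2+\frac\alpha2\|\sqrt{\epsilon(\mu)}(u-u_d(\mu))\|^2
$$

over

$$
U_{ad}(\mu)=\{u\in L^2(\Omega)^3:\ \nabla\cdot(\epsilon(\mu)u)=0,\ u\in B\text{ a.e.}\},\qquad B=\prod_{i=1}^3[a_i,b_i],
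$$

where $a_i<b_i$. This is the problem of [2] with observation domain $\Omega$. As there, we assume $\nabla\cdot(\epsilon E_d)=\rho$, $0<\underline\sigma\le\sigma\le\overline\sigma$ and $\|u_d\|,\|E_d\|\le M$.

Dividing $\epsilon,\sigma^{-1},\rho$ by a constant does not change the solution. We therefore normalize the bounds on the dielectric to

$$
1\le\epsilon(x;\mu)\le K,\qquad K>1.
$$

After reflecting coordinates we have $|a_i|\le b_i$, so $b=(b_1,b_2,b_3)>0$. Define the *critical contrast* and the *margin* by

$$
R=\min\{b_i/a_i:\ a_i>0\}\in(1,\infty],\qquad \eta=1-K/R.
$$

Thus $R=\infty$ exactly when $0\in B$. If $R<\infty$, we order the coordinates so that $R=b_1/a_1$.

The parameter dependence is assumed to satisfy, for some $\gamma,\gamma'\in(0,1]$,

$$
\begin{aligned}
&\|\epsilon(\mu)-\epsilon(\mu')\|_\infty\le L|\mu-\mu'|^{\gamma},\\
&\|\sigma^{-1}(\mu)-\sigma^{-1}(\mu')\|_\infty+\|u_d(\mu)-u_d(\mu')\|+\|E_d(\mu)-E_d(\mu')\|\le L|\mu-\mu'|^{\gamma'}.
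\end{aligned}\tag{2.1}
$$

The separability assumptions of [2] imply (2.1) with $\gamma=\gamma^\epsilon$ and $\gamma'=\min(\gamma^\sigma,\gamma^{u_d},\gamma^{E_d})$. All our examples are separable.

To track the limit $K\to R$, fix $1<K_0\le K\le K_1$. In Sections 3–6, the constants $c,C$ may depend on $\Omega,B,\alpha,K_0,K_1,\underline\sigma,\overline\sigma,M,L$ and the regularity of the meshes. They do not depend on the mesh size, the sample or $\eta$.

## 3. Preliminaries

### 3.1. Functional spaces and discretization

Let $\mathcal E_h\subset H_0(\mathrm{curl};\Omega)$ be the lowest order Nédélec space and $V_h\subset H_0^1(\Omega)$ the piecewise linear space on a quasi-uniform family of regular tetrahedral meshes. We include the undiscretized problem as $h=0$, with $\mathcal E_0=H_0(\mathrm{curl};\Omega)$ and $V_0=H_0^1(\Omega)$.

Call a pair $(\mathcal E,V)$ of closed subspaces *stable* if, for some closed subspace $\mathcal D$,

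$$
\mathcal E=\mathcal D\oplus\nabla V,\qquad \|v\|\le C^\Omega\|\nabla\times v\|\quad\text{for }v\in\mathcal D. \tag{3.1}
$$

The pairs $(\mathcal E_h,V_h)$ are stable with $C^\Omega$ independent of $h$, where $\mathcal D_h$ is the $L^2$-orthogonal complement of $\nabla V_h$ in $\mathcal E_h$. See [6, Theorem 4.7] and [8].

### 3.2. Variational formulation

We work with the current $w=\epsilon u$, which ranges over

$$
W(\epsilon)=\{w\in L^2(\Omega)^3:\ \nabla\cdot w=0,\ \epsilon a\le w\le\epsilon b\}.
$$

As in [2, 5], this set is never discretized. For a stable pair and a solenoidal $w$, the state $E=E(w)\in\mathcal E$ and the adjoint state $F=F(w)\in\mathcal E$ are defined by

$$
\begin{aligned}
(\sigma^{-1}\nabla\times E,\nabla\times\Phi)&=(w,\Phi), & (\epsilon(E-E_d),\nabla\phi)&=0,\\
(\sigma^{-1}\nabla\times F,\nabla\times\Phi)&=(\epsilon(E-E_d),\Phi), & (\epsilon F,\nabla\phi)&=0
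\end{aligned}\tag{3.2}
$$

for all $(\Phi,\phi)\in\mathcal E\times V$. Put $G(w)=F(w)+\alpha(w/\epsilon-u_d)$.

**Lemma 3.1.** *System (3.2) is uniquely solvable. For $w$ in bounded sets, $E,F\in H(\mathrm{curl})$ and $G\in L^2$ are bounded and Lipschitz as functions of $w,u_d,E_d\in L^2$ and $\epsilon,\sigma^{-1}\in L^\infty$, uniformly over stable pairs. Moreover,*

$$
\begin{aligned}
(F(w)-F(w'),w-w')&=\|\sqrt\epsilon\,(E(w)-E(w'))\|^2,\\
(G(w)-G(w'),w-w')&\ge(\alpha/K)\|w-w'\|^2.
\end{aligned}\tag{3.3}
$$

*If $W(\epsilon)\ne\emptyset$, the optimal current is the unique $w^*\in W(\epsilon)$ with*

$$
(G(w^*),w-w^*)\ge0\qquad\text{for all }w\in W(\epsilon). \tag{3.4}
$$

*Proof.* Decompose $E$ and $F$ by (3.1). The curl equations hold automatically for $\Phi\in\nabla V$. Tested with $\mathcal D$, they determine the components in $\mathcal D$, and the Gauss equations then determine the gradient components. These are four successive, uniformly coercive problems, which gives solvability and the bounds.

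Testing the state equation with the adjoint state, and conversely, gives (3.3). It also shows that $G$ represents the derivative of the reduced cost in solenoidal directions. This cost is strongly convex, and (3.4) follows. ∎

We write $\mathcal N(u)$ for the normal cone of $B$ at $u$. It is generated by the vectors $e_i$ with $u_i=b_i$ and $-e_i$ with $u_i=a_i$. If $\bar w,w\in W(\epsilon)$ and $\lambda\in\mathcal N(\bar w/\epsilon)$ a.e., then

$$
\lambda\cdot(\bar w-w)\ge0\quad\text{a.e.} \tag{3.5}
$$

### 3.3. Tilted laminates

Fix $\epsilon_*\in(1,\min\{K_0,R\})$. Since $b/\epsilon_*$ is interior to $B$, there is $r_0\in(0,b_1/2)$ such that

$$
b+z\in\epsilon_*B\qquad\text{whenever }|z|_\infty\le2r_0. \tag{3.6}
$$

**Lemma 3.2.** *For $0<\theta\le1$ and $0\le r\le2r_0$, set*

$$
\tau=(-\theta,1,0),\qquad \epsilon_-(r)=1+r/b_2,\qquad \epsilon_+(r)=R(1-\theta r/b_1).
$$

*Then $\epsilon_-(r)\le\epsilon_*\le\epsilon_+(r)$, and $u=(b+r\tau)/\epsilon$ lies in $B$ for every finite $\epsilon\in[\epsilon_-(r),\epsilon_+(r)]$. We have $u_2=b_2$ if $\epsilon=\epsilon_-(r)$, and $u_1=a_1$ if $\epsilon=\epsilon_+(r)<\infty$.*

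*Proof.* The first assertion follows from (3.6). The upper bounds on $u$ follow from $\epsilon\ge\epsilon_-(r)\ge1$. The lower bounds follow from $u>0$ and $\epsilon\le\epsilon_+(r)\le R$. The two equalities follow by substitution. ∎

Let $m:\mathbb R^3\to\mathbb R$ be Lipschitz with $\nabla m\ge0$, and let $\ell>0$. The *sawtooth* associated with $(m,\theta,\ell)$ is

$$
Z=\operatorname{dist}(x_1/\theta+m,\,2\ell\mathbb Z)\in[0,\ell].
$$

Let $\chi$ be the indicator function of $\{x_1/\theta+m\in(\ell,2\ell)+2\ell\mathbb Z\}$. Then, almost everywhere,

$$
\nabla(m+Z)=\begin{cases}-e_1/\theta,&\chi=1,\\ 2\nabla m+e_1/\theta\ \ge 0,&\chi=0.\end{cases}\tag{3.7}
$$

Finally, $T(s)=\min\{1,\max\{0,s\}\}$ denotes truncation to $[0,1]$.

## 4. Primal reduced basis approach

Let $(u_h^*,E_h^*,F_h^*)(\mu)$ be the optimal control, state and adjoint state for $(\mathcal E_h,V_h)$. For $v\in\mathcal E_h$, define $H(v)\in V_h$ by $v-\nabla H(v)\in\mathcal D_h$. Given a nonempty finite sample $\mathcal P_N\subset\mathcal P$, the spaces of [2, Algorithm 4.1] are

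$$
\begin{aligned}
V_N&=\operatorname{span}\{H(E_h^*(\mu)),H(F_h^*(\mu)):\mu\in\mathcal P_N\},\\
\mathcal E_N&=\operatorname{span}\{E_h^*(\mu),F_h^*(\mu):\mu\in\mathcal P_N\}+\nabla V_N.
\end{aligned}\tag{4.1}
$$

The reduced control $u_N^*(\mu)$ is the optimal control for $(\mathcal E_N,V_N)$. The fill distance is $\kappa_N=\max_{\mu\in\mathcal P}\operatorname{dist}(\mu,\mathcal P_N)$. In [2] the sample is selected greedily from a finite training set. Our results do not depend on the selection rule.

The next lemma supplies the stability and reproduction properties that [2] assumes.

**Lemma 4.1.** *The pair $(\mathcal E_N,V_N)$ is stable with the constant $C^\Omega$. For $\mu\in\mathcal P_N$, the reduced optimal triple equals $(u_h^*,E_h^*,F_h^*)(\mu)$.*

*Proof.* In (3.1), take for $\mathcal D$ the span of the $\mathcal D_h$-components of the snapshots. For $\mu\in\mathcal P_N$, the full optimal triple satisfies (3.2) and (3.4) for the reduced pair, and uniqueness applies. ∎

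## 5. Convergence below the critical contrast

We first estimate how the optimal control changes when the admissible set moves.

**Lemma 5.1.** *Let $K<R$. Then all admissible sets are nonempty. For every stable pair, the optimal controls satisfy*

$$
\|u^*(\mu^1)-u^*(\mu^2)\|\le C\big((|\mu^1-\mu^2|^\gamma/\eta)^{1/2}+|\mu^1-\mu^2|^{\gamma'}\big).
$$

*Proof.* Put $\bar w=(1-\eta/2)b$. Since $a_i\le b_i/R$, for $1\le\epsilon\le K$ we have

$$
\epsilon b_i-\bar w_i\ge\eta b_i/2,\qquad \bar w_i-\epsilon a_i\ge\eta b_i/2.
$$

In particular, $\bar w\in W(\epsilon)$.

Write $\epsilon^j=\epsilon(\mu^j)$, $t=\|\epsilon^1-\epsilon^2\|_\infty$ and $s=\min\{1,2t/\eta\}$. A current $w\in W(\epsilon^1)$ violates the $i$th bounds of $W(\epsilon^2)$ by at most $tb_i$. Hence $(1-s)w+s\bar w\in W(\epsilon^2)$. By symmetry, the two sets have Hausdorff distance at most $Ct/\eta$.

Let $w^j$ be the optimal currents and $G_j$ the corresponding gradients. Test each inequality (3.4) with the admissible current nearest to the other solution, and add. Since the gradients are bounded,

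$$
(G_1(w^1)-G_2(w^2),w^1-w^2)\le Ct/\eta.
$$

Lemma 3.1 then gives

$$
\|w^1-w^2\|^2\le Ct/\eta+C\big(t+|\mu^1-\mu^2|^{\gamma'}\big)\|w^1-w^2\|.
$$

The claim follows from $u=w/\epsilon$, $t\le(Kt/\eta)^{1/2}$ and (2.1). ∎

**Theorem 5.2.** *Let $K<R$ and assume (2.1). For every $h\ge0$ and every sample,*

$$
\sup_{\mu\in\mathcal P}\|u_h^*(\mu)-u_N^*(\mu)\|\le C\min\Big\{1,\ \Big(\frac{\kappa_N^\gamma}{1-K/R}\Big)^{1/2}+\kappa_N^{\gamma'}\Big\}.
$$

*The term $\kappa_N^{\gamma'}$ is absent if $\sigma,u_d,E_d$ do not depend on $\mu$.*

*Proof.* Both controls take values in $B$, so the error is bounded. By Lemma 4.1 they agree at the sample point nearest to $\mu$. Apply Lemma 5.1 to the full pair and to the reduced pair. ∎

**Remark 5.3.** Condition (2.3) of [2] can also be read as restricting the control to the fixed set $\bigcap_\mu U_{ad}(\mu)$. This set is often degenerate: for $\epsilon=2+\mu\cdot x$, with $\mu$ in a small ball about $0\in\mathbb R^3$, it is contained in $\{0\}$. When it is nonempty, each optimal control can be inserted directly into the other variational inequality. Strong monotonicity of $u\mapsto\epsilon G(\epsilon u)$ and Lemma 3.1 then give the rate $\kappa_N^{\min(\gamma,\gamma')}$, with no square root. The rest of the paper concerns the moving sets $U_{ad}(\mu)$.

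## 6. Sharpness of the convergence rate

From now on $\sigma=1$, $\rho=0$ and $E_d=0$. The following lemma places $n$ valves in parallel. Raising the capacity of each by about $\delta/n$ changes a macroscopic flux by about $\delta$.

**Lemma 6.1.** *There are a nonempty open set $\omega\subset\Omega$, a field $g\in L^2(\Omega)^3$ vanishing outside $\omega$, and a constant $C_0$ with the following property. Let $\hat\eta\in(0,1]$ with $\hat\eta\ge\eta$, let $n\in\mathbb N$, and let $0<\delta\le r_0$. Then there exist piecewise constant $\epsilon^0,\epsilon^1$ with values in $[1,K]$, currents $w^0\in W(\epsilon^0)$ and $\tilde w\in W(\epsilon^1)$, a bounded field $\lambda$, and $\phi\in H_0^1(\Omega)$ such that:*

*(a) $\|\epsilon^1-\epsilon^0\|_\infty\le C_0\hat\eta\delta/n$, $\ \|\tilde w-w^0\|\le C_0\delta$ and $\|\lambda-\nabla\phi/n\|_\infty\le C_0$.*

*(b) $\lambda\in\mathcal N(w^0/\epsilon^0)\cap\mathcal N(\tilde w/\epsilon^1)$ a.e.*

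*(c) On $\omega$ we have $\epsilon^0=\epsilon^1=\epsilon_*$, $w^0=b$, $\lambda=0$ and $|\tilde w-b|_\infty\le r_0$.*

*(d) $(g,w-w^0)\ge\delta-C_0n\,(\lambda,\tilde w-w)$ for all $w\in W(\epsilon^1)$.*

*Proof.* Translations and dilations preserve the assertion up to constants, so assume $[-3,3]^3\subset\Omega$. Fix $\phi_0\in C_c^\infty(\Omega)$ equal to one on $[-2,2]^3$, and put

$$
\omega=\Omega\cap\{x_3>2\},\qquad g=-16\,\mathbf 1_\omega\nabla\phi_0.
$$

*Step 1: the valve material.* We distinguish two cases.

- *Case A:* $\hat\eta\le r_0/b_1$. Then $R<\infty$. Take $\theta=b_1\hat\eta/r_0$ and $\epsilon_v=\epsilon_+$.
- *Case B:* $\hat\eta>r_0/b_1$. Take $\theta=1$ and $\epsilon_v=\epsilon_-$.

In Case A, $\epsilon_+(r_0)=R(1-\hat\eta)\le K$. Thus in both cases

$$
1\le\epsilon_v(r)\le K,\qquad |\epsilon_v'(r)|\le C\hat\eta\qquad\text{for }r_0\le r\le2r_0. \tag{6.1}
$$

*Step 2: the currents.* Divide $(0,1)$ into $4n$ intervals of length $d=1/(4n)$. Label them cyclically $1,2,3,4$, and let $I_j$ be the union of those labelled $j$. Put

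$$
\Pi=\{0<x_1+\theta x_2<1\},\qquad Q=\Pi\cap\{0<x_3<1\}.
$$

Let $Z,\chi$ belong to $(m,\theta,\ell)$ with $m=x_2$. Here $\ell\le d/2$ satisfies $1/(2\theta\ell)\in\mathbb N$ and will be chosen small in Step 5. Define

$$
\begin{aligned}
v_2(x_2,x_3)&=\mathbf 1_{(0,1)}(x_3)\int_0^{x_2}(\mathbf 1_{I_1}-\mathbf 1_{I_3})(s)\,ds,\\
v_3(x_2,x_3)&=\mathbf 1_{I_1}(x_2)(1-T(x_3))+\mathbf 1_{I_3}(x_2)T(x_3),
\end{aligned}
$$

and

$$
w^0=b+r_0\chi\mathbf 1_Q\,\tau,\qquad \tilde w=w^0+\delta\chi\mathbf 1_\Pi\,(v_2\tau+v_3e_3).
$$

The function $\chi\mathbf 1_\Pi$ is constant along $\tau$ and $e_3$, and $\partial_2v_2+\partial_3v_3=0$. Both currents are therefore solenoidal. Also $|\tilde w-w^0|_\infty\le\delta$.

*Step 3: the dielectrics.* Partition $\Omega$ into four regions.

- The *valves* are $Q\cap\{x_2\in I_2\}$. There $\tilde w=b+(r_0+\delta d)\chi\tau$. Where $\chi=1$, set $\epsilon^0=\epsilon_v(r_0)$ and $\epsilon^1=\epsilon_v(r_0+\delta d)$. Where $\chi=0$, set both equal to $1$.
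- The *membranes* are $Q\cap\{x_2\in I_4\}$. There $\tilde w=w^0$. Set both dielectrics equal to $\epsilon_-(r_0)$ where $\chi=1$ and to $1$ where $\chi=0$.
- The *free region* consists of the rest of $Q$, the sets $\Pi\cap\{x_2\in I_1,\,x_3<0\}$ and $\Pi\cap\{x_2\in I_3,\,x_3>1\}$, and $\omega$. Set both dielectrics equal to $\epsilon_*$.
- The *wall* is the remainder. There $\tilde w=w^0=b$. Set both dielectrics equal to $1$.

Admissibility follows from (3.6) and Lemma 3.2. With (6.1), we obtain (c) and the first two bounds in (a).

Both controls $u=w^0/\epsilon^0$ and $u=\tilde w/\epsilon^1$ have the following active constraints. On the wall, $u=b$. On the membranes, and on the valves in Case B, $u_2=b_2$. On the valves in Case A, $u=b$ where $\chi=0$, and $u_1=a_1$ where $\chi=1$.

*Step 4: the potential and the multiplier.* Let $q=\operatorname{dist}(\cdot,\mathbb R^3\setminus Q)$. Put $\hat Z=\min\{Z,q\}$ in Case A and $\hat Z=0$ in Case B. The *fringe* is the part of the valves where $q\le Z$. Its measure is at most $C\ell$.

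Define a Lipschitz function $\psi$ as follows. It equals $0$ for $x_2\in I_1$ and for $x_2\notin(0,1)$, and it equals $1$ for $x_2\in I_3$. On each interval of $I_4$ it decreases linearly in $x_2$ from $1$ to $0$. On each interval $(y,y+d)$ of $I_2$, set

$$
\psi=T\Big(\frac{x_2+\hat Z-y-\ell}{d-\ell}\Big).
$$

These pieces match because $0\le\hat Z\le\ell$. Let

$$
\phi=\phi_0\,\big(\psi+(1-\psi)T(x_3-1)\big).
$$

Then $\phi=\phi_0$ on $\omega$, and $\nabla\phi=0$ on the rest of the free region. On the membranes, $\nabla\phi=-4ne_2$. On the wall and the fringe, $|\nabla\phi|\le Cn$. On the valves outside the fringe, $\nabla\phi$ lies in the normal cones of both controls, by Step 3 and, in Case A, by (3.7).

Set $\lambda=(1,1,1)$ on the wall, $\lambda=e_2$ on the membranes, $\lambda=\nabla\phi/n$ on the valves outside the fringe, and $\lambda=0$ elsewhere. This gives (b) and the last bound in (a).

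*Step 5: the flux.* Let $w\in W(\epsilon^1)$. Outside $\omega$ and the fringe, Step 4 gives

$$
|\nabla\phi\cdot(\tilde w-w)|\le Cn\,\lambda\cdot(\tilde w-w).
$$

Since $(\nabla\phi,\tilde w-w)=0$, it follows that

$$
|(g,\tilde w-w)|\le Cn\,(\lambda,\tilde w-w)+Cn\ell.
$$

Choose $\ell$ so small that the last term is at most $\delta$. Integration in $x_3$ gives

$$
(g,\tilde w-w^0)=16\delta\int_{\mathbb R^2}\chi\mathbf 1_\Pi\mathbf 1_{I_3}(x_2)\,dx_1dx_2=2\delta.
$$

Together these prove (d). ∎

We can now prove the main result of this section.

**Theorem 6.2.** *There are $c,h_0,M_0>0$, depending only on $\Omega,B,\alpha,K_0,K_1$ and the mesh regularity, with the following property. Let $K\in[K_0,K_1]$, $0\le h\le h_0$ and $\gamma\in(0,1]$. Let $\mathcal S\subset\mathcal P$ be a finite set with fill distance $\kappa\in(0,1]$.*

*Then there is a problem with nonempty admissible sets, a parameter-independent $u_d$ with $\|u_d\|\le M_0$, and a piecewise constant dielectric $\epsilon(\mu)=\epsilon^0+\Theta(\mu)\epsilon'$ with values in $[1,K]$ that satisfies (2.1) with $L=1$, such that for every sample $\mathcal P_N\subset\mathcal S$,*

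$$
\sup_{\mu\in\mathcal P}\|u_h^*(\mu)-u_N^*(\mu)\|\ge
\begin{cases}
c\min\Big\{1,\Big(\dfrac{\kappa^\gamma}{1-K/R}\Big)^{1/2}\Big\},&K<R,\\[2mm]
c,&K\ge R.
\end{cases}
$$

With $\mathcal P_N=\mathcal S$ and $M\ge M_0$, this matches Theorem 5.2. With $\mathcal S$ the training set, it applies to every outcome of the greedy procedure.

*Proof. Step 1: the data.* Put

$$
t=\kappa^\gamma,\qquad \hat\eta=\max\{\eta,t\},\qquad n=\lceil(\hat\eta/t)^{1/2}\rceil,\qquad \delta=c_*/n.
$$

The number $c_*\le\min\{r_0,1/C_0\}$ will be fixed below, and no constant $C$ depends on it. Since $\delta\ge\frac12c_*(t/\hat\eta)^{1/2}$, it suffices to bound the error below by $c\delta$.

Apply Lemma 6.1. By (a), $\|\epsilon^1-\epsilon^0\|_\infty\le\min\{t,C_0\delta\}$. Define

$$
\Theta(\mu)=\operatorname{dist}(\mu,\mathcal S)^\gamma\in[0,t],\qquad \epsilon'=(\epsilon^1-\epsilon^0)/t.
$$

Then (2.1) holds with $L=1$. Each $\epsilon(\mu)$ is a convex combination of $\epsilon^0$ and $\epsilon^1$, and the same combination of $w^0$ and $\tilde w$ is admissible.

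Let $E^0,F^0\in\mathcal E_h$ solve (3.2) for $(w^0,\epsilon^0)$. Put $u^0=w^0/\epsilon^0$ and

$$
u_d=u^0+F^0/\alpha+\lambda-\nabla\phi/n.
$$

By (a), $\|u_d\|\le M_0$. At $\epsilon^0$ we have $G(w^0)=-\alpha(\lambda-\nabla\phi/n)$, so $w^0$ is optimal by (b), (3.4) and (3.5). Every parameter in $\mathcal S$ therefore produces the snapshots $E^0,F^0$. By Lemma 4.1, these are also the reduced state and adjoint state for $(w^0,\epsilon^0)$.

Fix $\mu$ with $\operatorname{dist}(\mu,\mathcal S)=\kappa$, so that $\epsilon(\mu)=\epsilon^1$.

*Step 2: estimates at $\mu$.* For $X\in\{h,N\}$, let $w_X,u_X,E_X,F_X$ be the optimal quantities at $\mu$, and put

$$
r_X=G(w_X;\epsilon^1)-G(w^0;\epsilon^0)=F_X-F^0+\alpha(u_X-u^0).
$$

Let $z\in C_c^\infty(\omega)^3$ be solenoidal with $|z|_\infty\le r_0$. By (c) and (3.6), $\tilde w+z$ is admissible. Hence (3.4) and (3.5) give

$$
(r_X,\tilde w-w_X+z)\ge\alpha(\lambda,\tilde w-w_X)\ge0. \tag{6.2}
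$$

Take $z=0$. Since $\|G(\tilde w;\epsilon^1)-G(w^0;\epsilon^0)\|\le C\delta$, (3.3) yields

$$
\alpha(\lambda,\tilde w-w_X)+(\alpha/K)\|\tilde w-w_X\|^2\le C\delta\|\tilde w-w_X\|.
$$

With Lemma 3.1, we obtain $(\lambda,\tilde w-w_X)\le C\delta^2$ and

$$
\|w_X-w^0\|+\|u_X-u^0\|+\|E_X-E^0\|_{H(\mathrm{curl})}+\|F_X-F^0\|_{H(\mathrm{curl})}\le C\delta. \tag{6.3}
$$

Using $\pm z$ in (6.2) and rescaling, we find

$$
|(r_X,z)|\le C\delta^2\|z\|_\infty\qquad\text{for all solenoidal }z\in C_c^\infty(\omega)^3. \tag{6.4}
$$

By (d), $(g,w_h-w^0)\ge(1-Cc_*)\delta$. Fix $g_1\in C_c^\infty(\omega)^3$ with $\|g-g_1\|\le1/(4C)$, where $C$ is the constant in (6.3). For small $c_*$ it follows that

$$
(u_h-u^0,g_1)\ge\delta/(2\epsilon_*). \tag{6.5}
$$

*Step 3: the full solution.* Let $\mathcal L=\epsilon_*^{-1}\nabla\times\nabla\times$. Suppose that $A\in\mathcal E_h$ and $f\in L^2(\Omega)^3$ satisfy $(\nabla\times A,\nabla\times\Phi)=\epsilon_*(f,\Phi)$ for all $\Phi\in\mathcal E_h$ supported in $\omega$. For fixed $\zeta\in C_c^\infty(\omega)^3$ and small $h$, the Nédélec interpolant of $\zeta$ is supported in $\omega$ and has $H(\mathrm{curl})$-error $O(h)$ [8]. Therefore

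$$
|(A,\mathcal L\zeta)-(f,\zeta)|\le C_\zeta h\,(\|\nabla\times A\|+\|f\|). \tag{6.6}
$$

Only finitely many fixed test fields are used below. Write $\simeq$ for equality up to $C(h+\delta)\delta$. Applying (6.6) to the differences of the state and adjoint equations, and then (6.4), we get

$$
(u_h-u^0,\zeta)\simeq(E_h-E^0,\mathcal L\zeta)\simeq(F_h-F^0,\mathcal L^2\zeta)\simeq-\alpha(u_h-u^0,\mathcal L^2\zeta).
$$

Use this with $\zeta=g_1$ and $\zeta=\mathcal L^2g_1$. For the solenoidal field $z=\mathcal L^4g_1$, it gives

$$
\alpha^2(u_h-u^0,z)\simeq(u_h-u^0,g_1). \tag{6.7}
$$

*Step 4: the reduced solution.* By (6.6),

$$
(E^0,\mathcal L\zeta)=(u^0,\zeta)+O(h),\qquad (F^0,\mathcal L^2\zeta)=(u^0,\zeta)+O(h).
$$

On $\omega$, the field $u^0=b/\epsilon_*$ is a nonzero constant, so $(u^0,\mathcal L\zeta)=0$. In particular, $(E^0,z)$ and $(F^0,z)$ are $O(h)$.

By (4.1), $F_N-F^0=\beta_1E^0+\beta_2F^0+\nabla\varphi$ for some $\beta_1,\beta_2\in\mathbb R$ and $\varphi\in V_N$. Fix $\zeta_0\in C_c^\infty(\omega)^3$ with $(u^0,\zeta_0)=1$. Testing with $\mathcal L\zeta_0$ and $\mathcal L^2\zeta_0$ and using (6.3), we obtain

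$$
\begin{pmatrix}1+O(h)&O(1)\\O(h)&1+O(h)\end{pmatrix}\begin{pmatrix}\beta_1\\\beta_2\end{pmatrix}=O(\delta).
$$

For small $h$, this gives $|\beta_1|+|\beta_2|\le C\delta$. Hence $(F_N-F^0,z)\simeq0$, and (6.4) yields $(u_N-u^0,z)\simeq0$. Combining this with (6.5) and (6.7),

$$
\alpha^2(u_h-u_N,z)\ge\frac{\delta}{2\epsilon_*}-C(h+\delta)\delta.
$$

Choose $h_0$ and $c_*$ so that the right-hand side is at least $\delta/(4\epsilon_*)$. Since $z$ is fixed, $\|u_h-u_N\|\ge c\delta$. ∎

## 7. Failure of convergence above the critical contrast

In Theorem 6.2 the problem depends on the sample. For $K>R$ this dependence can be removed. We place infinitely many valves in series, so that all are open at one parameter value and at least one is closed at every other value.

**Lemma 7.1.** *Let $K>R$. There are a ball $\omega\Subset\Omega$, functions $\epsilon_1,\epsilon_2,\epsilon_3\in L^\infty(\Omega)$ and a Lipschitz function $\Theta$ such that, for $0\le t\le1$, the dielectric*

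$$
\epsilon^t=\epsilon_1+t\epsilon_2+\Theta(t)\epsilon_3
$$

*takes values in $[1,K]$, equals $1$ on $\omega$, and satisfies $W(\epsilon^t)\neq\emptyset$. Moreover:*

*(i) If $t>0$, every $w\in W(\epsilon^t)$ equals $b$ on $\omega$.*

*(ii) Some $\tilde w\in W(\epsilon^0)$ maps $\omega$ into a compact subset of the interior of $B$.*

*Proof. Step 1: a background current.* Let $\Lambda\ge80$. For $i=2,3$, choose a smooth nonincreasing function $\xi_i$ that equals $b_i$ on $(-\infty,40]$ and $a_i$ on $[\Lambda,\infty)$, with $|\xi_i'|\le C/\Lambda$. Define on $\mathbb R^3$

$$
\hat u=\begin{cases}
(b_1,\xi_2(x_2),\xi_3(x_3)),&-11<x_1<40,\\
(a_1,\xi_2(x_2),\xi_3(x_3)),&40<x_1<41,\\
b,&\text{otherwise}.
\end{cases}
$$

Since $\hat u_1\ge a_1>0$, we can treat $x_1$ as time and solve

$$
\partial_1\hat w_1+\sum_{i=2}^3\partial_i(\hat w_1\hat u_i/\hat u_1)=0,\qquad \hat w_1=b_1\ \text{ for }x_1\le-11,
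$$

by characteristics, with $\hat w_1$ continuous. Along a characteristic, the derivative of $\log\hat w_1$ is $-(\xi_2'+\xi_3')/\hat u_1\in[0,C/\Lambda]$ for $-11<x_1<41$, and it is zero otherwise. Thus $b_1\le\hat w_1\le b_1e^{C/\Lambda}$.

Put $\hat\epsilon=\hat w_1/\hat u_1$ and $\hat w=\hat\epsilon\hat u$. Then $\hat w$ is solenoidal and $1\le\hat\epsilon\le Re^{C/\Lambda}$. Because $K>R$, we can fix $\Lambda$ with $\hat\epsilon\le K$.

Backward characteristics starting in $O=(-\infty,40)^3$ remain in $O$, since $b>0$. Hence $\hat\epsilon=1$ and $\hat w=b$ on $O$. After a translation and a dilation, we may assume $[-12,\Lambda+2]^3\subset\Omega$.

*Step 2: the valves.* Let $f(s)=\operatorname{sign}(s)(|s|-1)_+$ and

$$
m=f(x_1)+x_2+f(x_3),\qquad q=(1-|f(x_1)|-|f(x_3)|)_+.
$$

Then $\nabla m\ge0$ and $\nabla(m+q)\ge0$. For $k\ge1$, let $J_k=(y_k,y_k+2\ell_k)$ be the middle third of $(2^{-k},2^{1-k})$, and put $\theta_k=4^{-k}$. Let $Z_k,\chi_k,\tau_k$ belong to $(m,\theta_k,\ell_k)$. Define

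$$
\begin{aligned}
Y_k&=\{m\in J_k,\ \chi_k=1,\ Z_k<q\},\\
\Gamma&=(-1,1)\times[0,1]\times(-1,1),\\
A_+&=(-1,10)\times(1,10)\times(-1,10),\\
A_-&=(-10,1)\times(-10,0)\times(-10,1),\\
A&=A_+\cup A_-\cup\{x\in\Gamma:\ x_2\notin\textstyle\bigcup_kJ_k\}.
\end{aligned}
$$

We have $m>1$ on $A_+$ and $m<0$ on $A_-$. On $\Gamma$ we have $m=x_2$ and $q=1$. On $Y_k$ we have $|x_1|,|x_3|<2$ and $|x_2|<3$. Consequently $A,Y_1,Y_2,\dots$ are disjoint subsets of $(-10,10)^3$. Call the rest of $O$ the *wall*. It contains the ball $\omega$ of radius $1/4$ about $(-3,-3,4)$.

Set

$$
\Theta(t)=\sup_{k\ge1}(2^{1-k}t-4^{-k}),\qquad s_k(t)=\Theta(t)-2^{1-k}t+4^{-k}.
$$

The function $\Theta$ is $1$-Lipschitz, and $\Theta(t)\le t^2$. Hence $0\le s_k(t)\le(t-2^{-k})^2\le1$. We have $s_k(0)=\theta_k$ for all $k$. For $t>0$ the supremum is positive and its terms tend to zero, so it is attained. Thus $s_k(t)=0$ for some $k$.

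Define

$$
\epsilon^t=\begin{cases}R-(R-\epsilon_*)s_k(t)&\text{on }Y_k,\\ \epsilon_*&\text{on }A,\\ \hat\epsilon&\text{elsewhere}.\end{cases}
$$

This has the required form. Since $b/\epsilon\in B$ for $1\le\epsilon\le R$, we have $\hat w\in W(\epsilon^t)$ for all $t$.

*Step 3: proof of (i).* Let $t>0$ and choose $k$ with $s_k(t)=0$. For $\nu>0$, put

$$
\Psi=m+\min\{Z_k,q\}+\nu T(x_3-2),\qquad \psi=T\big((\Psi-y_k-\ell_k)/\ell_k\big).
$$

We claim that $\nabla\psi\in\mathcal N(\hat w/\epsilon^t)$ a.e. in $O$. Only points with $0<\psi<1$ matter. Such a point is not in $A_+$, where $\Psi>1$. If it has $x_3<2$, then $m\in J_k$. It therefore lies neither in $A$ nor in any $Y_j$ with $j\ne k$. Two cases remain.

- On $Y_k$, the control is $b/R$, whose first component is $a_1$. By (3.7), $\nabla\Psi=-e_1/\theta_k$.
- On the wall, the control is $b$, so we need $\nabla\Psi\ge0$. Where $Z_k\ge q$, this follows from $\nabla(m+q)\ge0$. Where $Z_k<q$, we have $x_3<2$ and so $m\in J_k$. As the point is not in $Y_k$, we have $\chi_k=0$, and (3.7) applies.

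This proves the claim.

Now let

$$
\phi=\psi\;T(41-x_1)\prod_{i=2}^3T(\Lambda+1-x_i)\prod_{i=1}^3T(x_i+11)\in H_0^1(\Omega).
$$

On $\operatorname{supp}\phi\setminus O$ we have $m>1$, so $\psi=1$. The cutoff factors vary only outside $(-10,10)^3$, where the control is $\hat u$. Within the support, a factor increases in $x_i$ only where $\hat u_i=b_i$, and it decreases in $x_i$ only where $\hat u_i=a_i$. By the product rule, $\nabla\phi\in\mathcal N(\hat w/\epsilon^t)$ a.e. in $\Omega$.

For $w\in W(\epsilon^t)$ we have $(\nabla\phi,\hat w-w)=0$. By (3.5), the integrand vanishes a.e.

Given $x^*\in\omega$, we have $m(x^*)<0$ and $\Psi=m+\nu$ near $x^*$. Choose $\nu$ with $\psi(x^*)=1/2$. Near $x^*$ we then have $\nabla\phi=(1,1,1)/\ell_k$ and $\hat w-w=b-w\ge0$. Hence $w=b$ near $x^*$, which proves (i).

*Step 4: proof of (ii).* Consider the closed oriented polygon

$$
(0,-1,0)\to(0,2,0)\to(2,2,9)\to(-7,-7,0)\to(0,-1,0).
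$$

Convolve its unit tangent measure with a mollifier that is positive exactly on the open ball of radius $1/2$. The result is a smooth solenoidal field $v$ supported in $(-10,10)^3$.

The second and fourth sides contribute only in $A_+$ and $A_-$. The third side contributes a nonnegative multiple of $-(1,1,1)$. This contribution is supported in $\{x_3-x_1>6\}$, away from $\Gamma$ and all $Y_k$, and is bounded away from zero on $\omega$. The first side contributes only in $A_-\cup\Gamma\cup A_+$. On $\Gamma$ we have $v=\varrho(x_1,x_3)e_2$, with $\varrho\ge0$ smooth and supported in $[-\frac12,\frac12]^2$.

We now route $v$ through the valves. Choose cutoffs $0\le\beta_k\le1$ supported in $[2^{-k},2^{1-k}]$, equal to one on $J_k$, with $|\beta_k'|\le3\cdot2^k$. On $\Gamma$, put

$$
\Xi(x_1,x_2)=x_1+\sum_{k\ge1}\theta_k\beta_k(x_2)(x_2-Z_k),\qquad \tilde v=\varrho(\Xi,x_3)\,(-\partial_2\Xi,\partial_1\Xi,0).
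$$

Put $\tilde v=v$ elsewhere. The function $\Xi$ is Lipschitz and $|\Xi-x_1|\le1/4$, so $\tilde v$ is bounded.

Let $S(x_1,x_3)=\int_{-\infty}^{x_1}\varrho(s,x_3)\,ds$. The Lipschitz function $S(\Xi,x_3)-S(x_1,x_3)$ vanishes on $\partial\Gamma$. Applying $(-\partial_2,\partial_1,0)$ to its extension by zero gives $\tilde v-v$. Hence $\tilde v$ is solenoidal.

On $\Gamma\cap\{x_2\in J_k\}$ we compute $\nabla\Xi=2\chi_k(1,\theta_k,0)$, so $\tilde v=2\varrho(\Xi,x_3)\chi_k\tau_k$. Thus $\tilde v$ is a nonnegative multiple of $\tau_k$ on $Y_k$, and $\tilde v\le0$ on the wall.

Let $\tilde w=\hat w+s\tilde v$ with $s>0$ small. The bounds hold on the wall, and they hold on $A$ by (3.6). On $Y_k$ we have $\tilde w=b+r\tau_k$ with $0\le r\le2r_0$. By (3.6), $Rr/b_1\le R-\epsilon_*$, and therefore

$$
\epsilon_*\le\epsilon^0=R-(R-\epsilon_*)\theta_k\le R(1-\theta_kr/b_1).
$$

Lemma 3.2 gives the bounds on $Y_k$. Finally, all components of $\tilde v$ are uniformly negative on $\omega$, which proves (ii). ∎

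Next we find a test field that annihilates every snapshot taken at $t>0$.

**Lemma 7.2.** *Let $\omega\Subset\Omega$ be a ball, and let $h\ge0$ be sufficiently small. There is a solenoidal $z\in C_c^\infty(\omega)^3$, not orthogonal to $\mathcal E_h$, with the following property. If $\epsilon=1$ and $w=b$ on $\omega$, then the solutions $E,F\in\mathcal E_h$ of (3.2) satisfy $(z,E)=(z,F)=0$.*

*Proof.* For $h=0$, take $z=(\nabla\times)^5\zeta\ne0$ with $\zeta\in C_c^\infty(\omega)^3$. Then $(z,E)=(b,(\nabla\times)^3\zeta)=0$ and $(z,F)=(b,\nabla\times\zeta)=0$.

For $h>0$, let $X$ be the span of the edge basis functions supported in $\omega$. By quasi-uniformity, at most $\dim X+Ch^{-2}$ basis functions have support meeting $\omega$. Selecting basis functions with disjoint supports gives a subspace $X'\subset X$ of dimension at least $ch^{-3}$ on which the curl is injective.

Consider the following conditions on $(\Phi,\Phi')\in X\times X'$:

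$$
(\Phi,v)=(\nabla\times\Phi',\nabla\times v)\quad\text{for all }v\in\mathcal E_h,\qquad (b,\Phi)=(b,\Phi')=0.
$$

They amount to at most $\dim X+Ch^{-2}+2$ linear equations, so for small $h$ there is a nonzero solution. It has $\nabla\times\Phi\ne0$. Otherwise $v=\Phi$ would give $\Phi=0$, and then $v=\Phi'$ would give $\Phi'=0$.

Let $\beta$ be, on each tetrahedron, a smooth function with compact support in the interior and mean value one. Put $z=\nabla\times(\beta\,\nabla\times\Phi)$. Since discrete curls are piecewise constant, $(z,v)=(\nabla\times\Phi,\nabla\times v)$ for all $v\in\mathcal E_h$. Thus $(z,\Phi)\ne0$, while

$$
(z,E)=(b,\Phi)=0,\qquad (z,F)=(E,\Phi)=(\nabla\times\Phi',\nabla\times E)=(b,\Phi')=0.\qquad∎
$$

**Theorem 7.3.** *Let $K>R$, and let $\mathcal C$ be a nonempty, closed, nowhere dense subset of $\mathcal P$. There is a dielectric*

$$
\epsilon(\mu)=\epsilon_1+\Theta_2(\mu)\epsilon_2+\Theta_3(\mu)\epsilon_3
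$$

*with values in $[1,K]$, Lipschitz functions $\Theta_2,\Theta_3$, and $U_{ad}(\mu)\ne\emptyset$ for all $\mu$, with the following property. For $h=0$ and for each sufficiently small $h>0$, there are a parameter-independent $u_d$ and a number $c_h>0$ such that:*

*(i) The map $\mu\mapsto u_h^*(\mu)\in L^2(\Omega)^3$ is discontinuous at every point of $\mathcal C$.*

*(ii) For every sample $\mathcal P_N\subset\mathcal P\setminus\mathcal C$ and every $\mu\in\mathcal C$,*

$$
\|u_h^*(\mu)-u_N^*(\mu)\|\ge c_h.
$$

*In particular, there are nested samples with $\kappa_N\to0$ along which the method converges at no point of $\mathcal C$.*

*Proof.* Take $\epsilon(\mu)=\epsilon^{t(\mu)}$ from Lemma 7.1, with $t(\mu)=\min\{1,\operatorname{dist}(\mu,\mathcal C)\}$. Take $z$ from Lemma 7.2. By Lemma 7.1(i), $z$ is orthogonal to all snapshots taken outside $\mathcal C$, whatever $u_d$ is. It is also orthogonal to gradients. Hence $z\perp\mathcal E_N$.

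Let $\mu\in\mathcal C$, so that $\epsilon(\mu)=\epsilon^0$. By Lemma 7.1(ii), $\tilde w+sz$ is admissible for small $|s|$. For the full pair, (3.3) gives

$$
(F(\tilde w+sz),z)=(F(\tilde w),z)+s\|\sqrt{\epsilon^0}\,E(z)\|^2.
$$

Here $E(z)\ne0$, because $z$ is not orthogonal to $\mathcal E_h$. We can therefore fix a small $s>0$ such that $w^\sharp=\tilde w+sz$ differs from $b$ on $\omega$, both $w^\sharp\pm sz$ are admissible, and $F^\sharp=F(w^\sharp)$ satisfies $(F^\sharp,z)\ne0$.

Put $u^\sharp=w^\sharp/\epsilon^0$ and $u_d=u^\sharp+F^\sharp/\alpha$. Then $G(w^\sharp)=0$, so $u_h^*=u^\sharp$ for parameters in $\mathcal C$. For all other parameters, $u_h^*=b$ on $\omega$. This proves (i).

At $\mu\in\mathcal C$, let $w_N=\epsilon^0u_N$ be the reduced optimal current and $F_N$ its adjoint state. The reduced gradient is

$$
G_N=F_N-F^\sharp+\alpha(u_N-u^\sharp).
$$

By Lemmas 3.1 and 4.1, it is bounded independently of the sample. Testing (3.4) with $w^\sharp\pm sz$ gives

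$$
s|(G_N,z)|\le(G_N,w^\sharp-w_N)\le C\|u_N-u^\sharp\|.
$$

Since $(F_N,z)=0$, we conclude that

$$
0<|(F^\sharp,z)|\le(C/s+\alpha\|z\|)\,\|u_N-u^\sharp\|.
$$

This proves (ii). The final assertion follows because $\mathcal P\setminus\mathcal C$ is dense in $\mathcal P$. ∎

**Remark 7.4.** For $\mathcal P=[0,1]$, one may take for $\mathcal C$ a closed set of irrational numbers with measure arbitrarily close to one. The greedy procedure with rational training points then fails on most of $\mathcal P$, however fine the training set is.

**Remark 7.5.** At $K=R$, Theorem 6.2 excludes every convergence bound that is uniform in the data, but we do not know whether a single problem can fail as in Theorem 7.3. Our lower bounds make no claim about dielectrics with uniformly bounded spatial derivatives, or about the rate in $N$ of a greedy search over all of $\mathcal P$.

## References

Theorem numbers in [1], [2] and [11] refer to the arXiv versions.

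[1] A. Ahmad Ali and M. Hinze, *Reduced basis methods – an application to variational discretization of parametrized elliptic optimal control problems*, arXiv:1808.05687.

[2] H. Antil and T. N. T. Quyen, *Optimal control of parameterized Maxwell's system: Reduced basis, convergence analysis, and a posteriori error estimates*, arXiv:1908.08846.

[3] H. Attouch and R. J.-B. Wets, *Quantitative stability of variational systems II. A framework for nonlinear conditioning*, SIAM J. Optim., 3 (1993), pp. 359–381.

[4] N. Chisholm and C. N. Rautenberg, *Convergence aspects for sets of measures with divergences and boundary conditions*, arXiv:2306.15366.

[5] M. Hinze, *A variational discretization concept in control constrained optimization: The linear-quadratic case*, Comput. Optim. Appl., 30 (2005), pp. 45–61.

[6] R. Hiptmair, *Finite elements in computational electromagnetism*, Acta Numer., 11 (2002), pp. 237–339.

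[7] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 263–265.

[8] P. Monk, *Finite Element Methods for Maxwell's Equations*, Oxford University Press, 2003.

[9] F. Negri, G. Rozza, A. Manzoni and A. Quarteroni, *Reduced basis method for parametrized elliptic optimal control problems*, SIAM J. Sci. Comput., 35 (2013), pp. A2316–A2340.

[10] S. M. Robinson, *An application of error bounds for convex programming in a linear space*, SIAM J. Control, 13 (1975), pp. 271–273.

[11] J. F. Rodrigues and L. Santos, *Variational and quasi-variational inequalities with gradient type constraints*, arXiv:1809.02059.

[12] G. Strang, *Maximal flow through a domain*, Math. Programming, 26 (1983), pp. 123–143.

[13] J. F. Traub, G. W. Wasilkowski and H. Woźniakowski, *Information-Based Complexity*, Academic Press, 1988.

[14] I. Yousept and J. Zou, *Edge element method for optimal control of stationary Maxwell system with Gauss law*, SIAM J. Numer. Anal., 55 (2017), pp. 2787–2810.
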